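# Relative Strength and Integrality Gaps of the LP Relaxations for the Shared Multicast Tree Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the LP relaxations of six integer programming models that Ivanova and Haugland proposed for the Shared Multicast Tree (SMT) problem. They proved that their flow models $\mathcal F_1,\mathcal F_2$ are at least as strong as their broadcast tree models $\mathcal X_1,\mathcal X_2$, respectively, and conjectured the same for the strongest pair, $\mathcal F_3$ and $\mathcal X_3$. We show that the conjecture is false for the models as stated. With $k$ destinations, the bound of $\mathcal X_3$ can exceed that of $\mathcal F_3$ by a factor arbitrarily close to $k$. One further family of valid inequalities makes it true: the resulting model $\mathcal F_3^+$ is at least as strong as $\mathcal X_3$ in every instance, and strictly stronger in some.

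We also determine how far each bound can lie below the optimum under general symmetric costs. The integrality gaps of $\mathcal X_3$ and $\mathcal F_3^+$ are $(2+o(1))\ln k$, and never exceed $2\ln k+5$. The gap of $\mathcal F_3$ is exactly $k$ for $k\ge 11$. The gaps of $\mathcal F_1$ and $\mathcal F_2$ are linear in the number of nodes, and those of $\mathcal X_1$ and $\mathcal X_2$ are unbounded on ten nodes.

**Keywords** Wireless communication, multicast tree, LP bound, valid inequalities, integrality gap

## 1 Introduction

Devices in a wireless ad hoc network usually run on batteries, so the energy spent on transmission limits how long the network can operate. With an omnidirectional antenna, one transmission serves all receivers within range, and a device pays only for the most demanding of them. When every member of a group may send messages to the others, routing is simplest if all of them use the same tree. Choosing this tree so as to minimize the total power is the Shared Multicast Tree (SMT) problem. It is NP-hard, and LP bounds are needed both to solve it and to assess heuristic solutions.

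### 1.1 Related problems

In the Minimum Energy Multicast (MEM) problem, the tree serves a single source. The Shared Broadcast Tree (SBT) problem is the case of SMT in which every node belongs to the group. The Minimum Steiner Tree problem has the same feasible solutions as SMT, but charges for every edge.

### 1.2 Contributions

Ivanova and Haugland (2019) formulate two sequences of SMT models, $\mathcal X_1,\mathcal X_2,\mathcal X_3$ and $\mathcal F_1,\mathcal F_2,\mathcal F_3$. Their main result is that $\mathrm{LP}(\mathcal F_j)$ is at least as strong as $\mathrm{LP}(\mathcal X_j)$ for $j=1,2$. They leave $j=3$ as a conjecture. In their experiments, the two strongest bounds coincide whenever both are computed to optimality.

We settle the case $j=3$. Let $k$ be the number of destinations.

- $\mathrm{LP}(\mathcal X_3)$ and $\mathrm{LP}(\mathcal F_3)$ are incomparable. The former bound can be larger by a factor arbitrarily close to $k$, even for squared Euclidean costs (Prop. 2). For general costs, the latter can be larger by a factor arbitrarily close to $4/3$ (Prop. 3).
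- Adding one family of inequalities, and no variables, to $\mathcal F_3$ gives a model $\mathcal F_3^+$ whose relaxation is stronger than both (Props. 1–3).

We then compare every relaxation with the integer optimum. Table 1 gives the worst-case ratios under general symmetric costs.

| Models | Integrality gap | Conditions | Prop. |
|---|---|---|---|
| $\mathcal X_3,\mathcal F_3^+$ | between $2\ln k-6\ln\ln k-25$ and $2\ln k+5$ | lower bound for large $k$ | 4 |
| $\mathcal F_3$ | exactly $k$ | $k\ge 11$ | 5 |
| $\mathcal F_1,\mathcal F_2$ | between $\lfloor N/2\rfloor-1$ and $2(N-1)$ | $N\ge 6$ nodes | 6 |
| $\mathcal X_1,\mathcal X_2$ | unbounded | ten nodes, $k=4$ | 7 |

Table 1: Integrality gaps of the LP relaxations

### 1.3 Scope and structure of the paper

The paper concerns worst-case strength and contains no experiments. Section 2 reviews earlier work, Section 3 defines the problem, and Section 4 states the models. The strongest relaxations are compared in Section 5. Integrality gaps are derived in Section 6, and Section 7 lists open questions.

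## 2 Literature Overview

Papadimitriou and Georgiadis (2006) introduce SBT. For $N$ nodes, they construct a tree whose power is within $2H(N-1)$ of the optimum for every source, where $H$ denotes the harmonic numbers. Yuan and Haugland (2012) give an integer program for SBT, which Ivanova (2016) extends to SMT. Liang (2006) approximates MEM with symmetric costs, and Liang et al. (2009) and Han et al. (2012) approximate shared trees under related energy models. We know of no earlier bounds on the integrality gaps of the models studied here.

The flow models build on Polzin and Daneshmand (2001), who strengthen the flow relaxation of the Steiner tree problem by flow balance constraints and joint flows. For Steiner trees, already the basic flow relaxation has a gap below 2 (Byrka et al. 2024; Paschmanns and Traub 2026). Table 1 shows that the wireless objective behaves quite differently.

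Our logarithmic upper bound uses greedy merging by spiders. This method is due to Klein and Ravi (1995), was refined by Guha and Khuller (1999), and was applied to power assignment by Călinescu et al. (2003). Guha et al. (1999) relate it to an LP bound by means of balls around the terminals. Our matching lower bound combines the usual random set cover instance with an idea from the directed Steiner tree instance of Zosin and Khuller (2002), in which a set is reached from its subsets with one element fewer.

## 3 The Minimum Shared Multicast Tree Problem

### 3.1 Assumptions and notation

Let $G=(V,E)$ be a complete graph, and let $A$ contain both orientations of every edge. The *destinations* form a set $D\subseteq V$ with $k=|D|\ge2$, and $S=V\setminus D$. The costs $p_{ij}=p_{ji}$ are positive, and edges with a common end have distinct costs. An instance is *Euclidean* if the nodes are points in the plane and the costs are squared distances.

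Let $W_{ij}=\{l\ne i: p_{il}\ge p_{ij}\}$. For $v\in\mathbb R^A$, write

$$v(\delta_i^-)=\sum_{j\ne i}v_{ji},\qquad v(\delta_i^+)=\sum_{j\neq i}v_{ij},\qquad v[i,j]=\sum_{l\in W_{ij}}v_{il},\qquad \bar v_{ij}=v_{ji}.$$

Maxima, minima and positive parts $v^+$ of vectors are taken componentwise. A *unit $s$–$t$ flow* is a nonnegative vector with net outflow $1$ at $s$, $-1$ at $t$, and $0$ elsewhere.

### 3.2 Problem definition

For a tree $T$ and one of its nodes $s$, let $T^s$ be $T$ directed away from $s$. Each node pays the largest cost of an arc leaving it in $T^s$, and pays nothing if there is no such arc. The sum of these payments is denoted $c_s(T)$.

**Problem 1** Find a tree $T\subseteq G$ containing $D$ that minimizes $c(T)=\sum_{s\in D}c_s(T)$.

The optimal value is denoted $z^*$, and the optimal value of the relaxation $\mathrm{LP}(\mathcal M)$ of a model $\mathcal M$ is denoted $z_{\rm LP}(\mathcal M)$. A relaxation is *at least as strong* as another if its value is never smaller, and *stronger* if in addition its value is sometimes larger. The *integrality gap* over a class of instances is the supremum of $z^*/z_{\rm LP}(\mathcal M)$. The flow models use a root $s_0\in D$, which we regard as part of the instance.

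## 4 IP Formulations

We restate the models of Ivanova and Haugland (2019) in compact notation. All variables are binary in the models and lie in $[0,1]$ in the relaxations. The variable $\pi^s_{ij}$ indicates that $(i,j)$ determines the payment of $i$ in $T^s$. Every model minimizes

$$\sum_{s\in D}L_s,\qquad\text{where } L_s=\sum_{(i,j)\in A}p_{ij}\pi^s_{ij}.$$

Constraints apply to all $s\in D$ and $(i,j)\in A$ unless a range is given.

### 4.1 Formulations based on broadcast trees [$\mathcal X_1,\mathcal X_2,\mathcal X_3$]

The vectors $y$ and $X^s$ represent $T$ and $T^s$. Model $\mathcal X_1$ has the constraints

$$
\begin{aligned}
&X^s(\delta_s^-)=0,\quad X^s(\delta_i^-)=1 && i\in D\setminus\{s\}, &&\text{(1a)}\\
&X^s(\delta_i^-)\le 1 && i\in S, &&\text{(1b)}\\
&X^s_{ij}+X^s_{ji}\le X^s(\delta_i^-) && i\in S, &&\text{(1c)}\\
&X^s_{ij}+X^s_{ji}=y_{ij}, && &&\text{(1d)}\\
&X^s_{ij}\le \pi^s[i,j]. && &&\text{(1e)}
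\end{aligned}
$$

Model $\mathcal X_2$ adds

$$
\begin{aligned}
&X^s(\delta_i^-)\le X^s(\delta_i^+) && i\in S, &&\text{(2a)}\\
&\pi^s(\delta_s^+)=1, && &&\text{(2b)}\\
&\pi^s(\delta_i^+)-\pi^s_{is}=X^s(\delta_i^-) && i\in S. &&\text{(2c)}
\end{aligned}
$$

Model $\mathcal X_3$ further adds, for each ordered pair of distinct $s,t\in D$, a vector $x^{st}$ representing the path from $s$ to $t$:

$$
\begin{aligned}
&x^{st}(\delta_t^-)=1,\quad x^{st}(\delta_i^-)=x^{st}(\delta_i^+) && i\ne s,t, &&\text{(3a)}\\
&x^{st}\le X^s,\quad x^{st}=\bar x^{ts}, && &&\text{(3b)}\\
&x^{st}[i,j]\le\pi^s[i,j]. && &&\text{(3c)}
\end{aligned}
$$

By (1a) and (3b), no flow of $x^{st}$ leaves $t$. Hence $x^{st}$ is a unit $s$–$t$ flow.

### 4.2 Formulations based on network flows [$\mathcal F_1,\mathcal F_2,\mathcal F_3$]

Let $D_0=D\setminus\{s_0\}$. The vector $g$ represents $T^{s_0}$, and $F^t$ represents the path from $s_0$ to $t\in D_0$. Put $F^{s_0}=0$ and $\varphi^s=F^s-\bar F^s$. Model $\mathcal F_1$ has the constraints

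$$
\begin{aligned}
&F^t\le g && t\in D_0, &&\text{(4a)}\\
&F^t\text{ is a unit } s_0\text{–}t\text{ flow} && t\in D_0, &&\text{(4b)}\\
&g(\delta_{s_0}^-)=0,\quad g(\delta_i^-)\le1 && i\in S, &&\text{(4c)}\\
&F^t_{ti}=0,\quad F^t_{it}=g_{it} && t\in D_0,\ i\ne t, &&\text{(4d)}\\
&g_{ij}-\varphi^s_{ij}\le\pi^s[i,j]. && &&\text{(4e)}
\end{aligned}
$$

Model $\mathcal F_2$ adds (2b) and

$$
\begin{aligned}
&g(\delta_i^-)\le g(\delta_i^+) && i\in S, &&\text{(5a)}\\
&\pi^s(\delta_i^+)-\pi^s_{is}=g(\delta_i^-) && i\in S. &&\text{(5b)}
\end{aligned}
$$

Model $\mathcal F_3$ further adds joint flows $f^{st}=f^{ts}$ for distinct $s,t\in D_0$. Constraints (6a)–(6c) apply to all such pairs:

$$
\begin{aligned}
&f^{st}(\delta_i^+)-f^{st}(\delta_i^-)\le \mathbf 1[i=s_0] && i\in V, &&\text{(6a)}\\
&f^{st}\le F^s,\quad f^{st}\le F^t,\quad F^s+F^t-f^{st}\le g, && &&\text{(6b)}\\
&(F^t-f^{st}+\bar F^s-\bar f^{st})[i,j]\le\pi^s[i,j], && &&\text{(6c)}\\
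&F^t[i,j]\le\pi^{s_0}[i,j] && t\in D_0. &&\text{(6d)}
\end{aligned}
$$

*Remark 1* We follow the manuscript version of the cited paper, with two evident index misprints corrected: one on the right of (3c), and one in the symmetry of $f$. We impose (6c) for both orders of $s$ and $t$. We also retain (4a) in $\mathcal F_3$, where it is implied if $k\ge3$. These two conventions can only strengthen $\mathcal F_3$, so the counterexample in Prop. 2 does not depend on them.

### 4.3 Valid inequalities [$\mathcal F_3^+$]

Constraints (6c) and (6d) charge for the paths between two nodes of $D_0$ and for the paths leaving the root. They omit the paths that end at the root. We define $\mathcal F_3^+$ as $\mathcal F_3$ extended by

$$\bar F^s[i,j]\le\pi^s[i,j]\qquad s\in D_0,\ (i,j)\in A.\tag{7}$$

These inequalities are valid. In the solution representing a tree $T$, the vector $\bar F^s$ is the path from $s$ to $s_0$ in $T^s$. This path has at most one arc leaving $i$, and $i$ pays at least the cost of that arc.

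## 5 Relations Between the Models

### 5.1 Comparing $\mathcal X_3$ and $\mathcal F_3^+$

A pair $(g,F)$ with entries in $[0,1]$ is a *routing* if it satisfies (4a)–(4d) and (5a). Put $u_i=g(\delta_i^-)$ for $i\in S$, and $u_i=1$ for $i\in D$. The routing is *reduced* if $g_{ij}+g_{ji}\le u_i$ for all $i\in S$ and $j\ne i$. With any routing we associate

$$X^s=g-\varphi^s,\qquad y=g+\bar g,\qquad x^{st}=(\varphi^t-\varphi^s)^+.\tag{8}$$

The first two substitutions are those of Ivanova and Haugland (2019).

**Lemma 1** *For every routing, the vectors (8) are nonnegative and satisfy (1a), (1b), (1d), (2a), (3a) and (3b). Moreover, $X^s(\delta_i^-)=u_i$ for $i\in S$, and $x^{st}(\delta_i^+)\le u_i$ for $i\in V$. If the routing is reduced, then (1c) holds and $X^s_{ij}\le y_{ij}\le u_i\le1$ for all $(i,j)\in A$.*

*Proof* Nonnegativity follows from (4a), and (1d) from $\bar\varphi^s=-\varphi^s$. By (4b) and (4d), $g(\delta_t^-)=1$ for $t\in D_0$. Also,

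$$\varphi^s(\delta_i^-)=-\varphi^s(\delta_i^+)=\mathbf 1[i=s]-\mathbf 1[i=s_0].$$

This gives (1a). It also shows that $X^s$ and $g$ have the same inflow and the same outflow at every $i\in S$, which gives (1b) and (2a).

Since $x^{st}=(X^s-X^t)^+$, we have $x^{st}\le X^s$, and antisymmetry of $\varphi$ gives $x^{st}=\bar x^{ts}$. The identity $x^{st}-\bar x^{st}=\varphi^t-\varphi^s$ shows that $x^{st}$ is a unit $s$–$t$ flow. On arcs entering $t$, $X^t$ vanishes and thus $x^{st}=X^s$. This proves (3a). The outflow of $x^{st}$ is $1$ at $s$ and $0$ at $t$. At any other node $i$, it equals the inflow, which is at most $X^s(\delta_i^-)=u_i$.

In a reduced routing, (1c) holds by definition, and $y_{ij}\le u_i\le1$ for $i\in S$. This covers all edges with an end in $S$. For $i,j\in D$, (1a) gives $y_{ij}=X^i_{ij}\le1$. □

**Lemma 2** *For every routing $(g,F)$, there is a reduced routing $(g',F')$ with $g'\le g$ and the same vectors $\varphi^s$.*

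*Proof* Let $F'^t=(\varphi^t)^+\le F^t$ and $F^*=\max_tF'^t$. Among the vectors $g'$ that satisfy $F^*\le g'\le g$ and (5a), choose one with the smallest sum of entries. The set of such vectors is compact and contains $g$. On arcs entering $t\in D_0$, (4d) gives $F'^t=g$, and hence $g'=g$. Thus $(g',F')$ is a routing with the same $\varphi^s$.

Fix $i\in S$ and $j\ne i$. Each $F'^t$ is conserved at $i$ and uses at most one of $(i,j)$ and $(j,i)$. Therefore,

$$F^*_{ij}\le\sum_{l\ne i,j}g'_{li},\qquad F^*_{ji}\le\sum_{l\ne i,j}g'_{il}.\tag{9}$$

Suppose that $g'_{ij}>\sum_{l\ne i,j}g'_{li}$. Then $g'_{ij}>F^*_{ij}$. If (5a) were strict at $i$, we could decrease $g'_{ij}$ slightly, since a smaller inflow at $j$ violates no constraint. So (5a) is tight at $i$, which yields

$$g'_{ji}-\sum_{l\ne i,j}g'_{il}=g'_{ij}-\sum_{l\ne i,j}g'_{li}>0.$$

By (9), also $g'_{ji}>F^*_{ji}$. Decreasing $g'_{ij}$ and $g'_{ji}$ by the same small amount preserves (5a), contradicting the choice of $g'$. Hence the routing is reduced. □

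**Proposition 1** *For every choice of the root, $\mathrm{LP}(\mathcal F_3^+)$ is at least as strong as $\mathrm{LP}(\mathcal X_3)$.*

*Proof* Let $(g,F,f,\pi)$ be feasible in $\mathrm{LP}(\mathcal F_3^+)$. For distinct $s,t\in D$, define

$$w^{st}=\begin{cases}F^t-f^{st}+\bar F^s-\bar f^{st},& s,t\in D_0,\\ F^t,& s=s_0,\\ \bar F^s,& t=s_0.\end{cases}\tag{10}$$

In each case, $w^{st}\ge0$ and $w^{st}-\bar w^{st}=\varphi^t-\varphi^s$. Hence $w^{st}\ge x^{st}$, and (6c), (6d) and (7) together give (3c).

Now replace the routing by the reduced routing of Lemma 2, and let $X$, $y$ and $u$ refer to the new routing. The vectors $x^{st}$ are unchanged and no $X^s$ increases, so (1e) and (3c) hold. By Lemma 1, every constraint of $\mathrm{LP}(\mathcal X_3)$ is satisfied, except possibly the equations (2c).

Fix $s\in D$ and $i\in S$. By (5b), the entries $\pi^s_{ij}$ with $j\ne s$ sum to at least $u_i$. Decrease them, cheapest arc first, until their sum is $u_i$, and call the result $\pi'$. If no entry indexed by $W_{ij}$ is decreased, then $\pi'^s[i,j]=\pi^s[i,j]$. Otherwise, all of the remaining amount $u_i$ lies on $W_{ij}$. Thus

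$$\pi'^s[i,j]\ge\min\{\pi^s[i,j],u_i\}.$$

By Lemma 1, both $X^s_{ij}$ and $x^{st}[i,j]$ are at most $u_i$, so (1e) and (3c) are preserved. After doing this for all $s$ and $i$, we have a feasible solution to $\mathrm{LP}(\mathcal X_3)$ with $\pi'\le\pi$. □

### 5.2 Test instances

A *test instance* has costs in $\{0,1,\infty\}$, and we speak of zero, unit and infinite edges. Ties are broken by an arbitrary linear order of $E$, which defines the sets $W_{ij}$. We use the convention $0\cdot\infty=0$.

**Lemma 3** *If ordinary cost vectors converge to the costs of a test instance and order the edges in the same way, then $z^*$ and each $z_{\rm LP}(\mathcal M)$ converge to their values in the test instance. Such a sequence always exists.*

*Proof* The feasible polytopes depend only on the order. Each value is a minimum over finitely many vertices or trees, and the objective value of each of these converges, possibly to $\infty$. This description also applies in the test instance, because the solutions of finite value form a face. For existence, give edge $e$ the cost $\min\{p_e,1/\varepsilon\}+\varepsilon\operatorname{rank}(e)$ and let $\varepsilon\to0$. □

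All estimates below hold for every tie-breaking order. A *two-cluster* test instance has cost $0$ within two clusters and cost $1$ between them. It is a limit of Euclidean instances: place the clusters in general position ever closer to two points at distance one, and pass to a subsequence with a constant edge order.

**Lemma 4** *In a test instance, consider a reduced routing with $g=0$ on infinite arcs, and a set $Q$ of ordered pairs of distinct destinations. Define*

$$\lambda_i^s=\max\Big\{0,\ \max_{j:\,p_{ij}=1}X^s_{ij},\ \max_{t:\,(s,t)\in Q}\ \sum_{j:\,p_{ij}=1}x^{st}_{ij}\Big\}.$$

*Assume that each node $i$ has a zero edge to a node of $S$, or satisfies $\lambda_i^s=u_i$ for all $s$. Then some $\pi$ with $L_s=\sum_i\lambda_i^s$ satisfies (1e), (2b), (2c), (4e), (5b), and (3c) for all pairs in $Q$.*

*Proof* Lemma 1 gives $\lambda^s_i\le u_i$, and shows that $X^s$ and $x^{st}$ vanish on arcs entering $s$. They also vanish on infinite arcs. Among the arcs that leave $i$ and do not enter $s$, let $\pi^s$ equal $\lambda_i^s$ on the last unit arc and $u_i-\lambda_i^s$ on the last zero arc. These arcs exist whenever the amounts are positive. All other entries are $0$. Then (2b), (2c) and (5b) hold.

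Let $j\ne s$. If $p_{ij}=1$, then $\pi^s[i,j]=\lambda^s_i$, and if $p_{ij}=0$, then $\pi^s[i,j]=u_i$. This proves (1e), which is the same as (4e), and it proves (3c) for these arcs. Any other inequality (3c) with a positive left-hand side follows from the one for the first $l\in W_{ij}$ with $x^{st}_{il}>0$. □

A routing is *plain* if $g=\max_tF^t$ and $\min\{g,\bar g\}=0$.

**Lemma 5** *A plain routing is reduced. With $f^{st}=\min\{F^s,F^t\}$, it satisfies (6b), and the vectors (10) equal $x^{st}$.*

*Proof* Let $i\in S$. If $g_{ij}=0$, then $g_{ij}+g_{ji}\le u_i$ trivially. Otherwise $g_{ji}=0$, and $g_{ij}=F^t_{ij}\le F^t(\delta_i^-)\le u_i$ for some $t$. Constraints (6b) are immediate. Finally, on an edge with $g_{ji}=0$ we have $w^{st}_{ij}=(F^t_{ij}-F^s_{ij})^+$ and $w^{st}_{ji}=(F^s_{ij}-F^t_{ij})^+$, in agreement with (8). □

For a plain routing with this choice of $f$, constraints (6c), (6d) and (7) thus coincide with (3c).

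### 5.3 Comparing $\mathcal X_3$ and $\mathcal F_3$

**Proposition 2** *For every $k\ge2$ and $\varepsilon>0$, there is a Euclidean instance with $k$ destinations in which $z_{\rm LP}(\mathcal X_3)>(k-\varepsilon)\,z_{\rm LP}(\mathcal F_3)$.*

*Proof* Let $n\ge2$, and take the two-cluster test instance with clusters $\{s_0,a_1,\dots,a_n\}$ and $D_0\cup\{b_1,\dots,b_n\}$. A tree with a single unit edge shows that $z^*\le k$. In $\mathrm{LP}(\mathcal X_3)$, each source $s$ sends a unit flow to a destination in the other cluster. The unit arcs leaving a node form a set $W_{ij}$, so (3c) gives $L_s\ge1$. Hence $z_{\rm LP}(\mathcal X_3)=z^*=k$.

For $t\in D_0$, let $F^t$ send $1/n^2$ along each of the $n^2$ paths $(s_0,a_l,b_{l'},t)$, and let $g=\max_tF^t$. This is a plain routing. The vector $f^{st}=\min\{F^s,F^t\}$ is a flow of value one from $s_0$ that ends at the nodes $b_{l'}$, so it satisfies (6a).

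Apply Lemma 4 with $Q=\{(s,t):t\ne s_0\}$. For the source $s_0$, the only positive values are $\lambda^{s_0}_{a_l}=1/n$. For distinct $s,t\in D_0$, the vectors $\varphi^s$ and $\varphi^t$ agree on unit arcs, so $x^{st}$ vanishes there. For a source $s\in D_0$, the only positive values are therefore $\lambda^s_{b_{l'}}=1/n^2$. By Lemma 5, we obtain a feasible solution to $\mathrm{LP}(\mathcal F_3)$, and

$$z_{\rm LP}(\mathcal F_3)\le1+\frac{k-1}{n}.\tag{11}$$

Choose $n$ large and apply Lemma 3. □

*Remark 2* With $k=3$ and $n=2$, the conjecture fails on seven nodes. With $k=2$, the construction is symmetric, so it fails for both choices of the root.

In the remaining constructions, unspecified edges are infinite. To *pad* a node is to join it by a zero edge to a new non-destination. To *link* $b\in S$ to $t\in D$ is to add a padded non-destination, called a *port*, with a unit edge to $b$ and a zero edge to $t$.

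The next instance is built on the seven-node graph, usually attributed to Goemans, on which the bidirected cut relaxation of the Steiner tree problem is not exact (see Vicari 2020).

**Proposition 3** *For every $\varepsilon>0$, there is an instance in which $z_{\rm LP}(\mathcal F_3)>(4/3-\varepsilon)\,z_{\rm LP}(\mathcal X_3)$ for every choice of the root. Consequently, $\mathrm{LP}(\mathcal X_3)$ and $\mathrm{LP}(\mathcal F_3)$ are incomparable, and $\mathrm{LP}(\mathcal F_3^+)$ is stronger than both.*

*Proof* A *block* has destinations $a_0,a_1,a_2,a_3$ and non-destinations $b_1,b_2,b_3$, where $b_l$ is linked to every $a_j$ with $j\ne l$. Take $h$ blocks that share $a_1$ and are otherwise disjoint.

Since $\mathcal X_3$ has no root, we may bound its value by a routing rooted at $a_1$. In each block, send $1/2$ along each of the following paths, written without their ports:

- to $a_0$, the paths $(a_1,b_2,a_0)$ and $(a_1,b_3,a_0)$;
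- to $a_2$, the paths $(a_1,b_3,a_2)$ and $(a_1,b_2,a_0,b_1,a_2)$;
- to $a_3$, the paths $(a_1,b_2,a_3)$ and $(a_1,b_3,a_0,b_1,a_3)$.

With $g=\max_tF^t$, this is a plain routing in which each $b_l$ has inflow $1/2$ and outflow $1$. Let $Q$ contain all pairs. Each $X^s$ has entries in $\{0,1/2\}$ and positive outflow at $b_l$, so $\lambda^s_{b_l}=1/2=u_{b_l}$. The values $\lambda^s$ at the ports of $b_l$ sum to $X^s(\delta^-_{b_l})=1/2$. Lemmas 1 and 4 give $z_{\rm LP}(\mathcal X_3)\le3hk$.

Next, consider a solution to $\mathrm{LP}(\mathcal F_3)$ of finite value, with any root. By (4e), $g$ vanishes on infinite arcs. Let $b$ be one of the nodes $b_l$. By (5b), $b$ contributes $g(\delta_b^-)$ to every $L_s$. By (4e) and Lemma 1, its ports contribute at least $X^s(\delta_b^-)=g(\delta_b^-)$. The objective value is thus at least $2k\sum_bg(\delta_b^-)$.

In at least $h-1$ blocks, the root is none of $a_0,a_2,a_3$. Fix such a block, and let $s=a_2$, $t=a_3$ and $f=f^{st}$. Give length $1$ to the finite arcs entering its nodes $b_1,b_2,b_3$, and length $0$ to all other finite arcs. By (6a), the numbers

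$$e_i=f(\delta_i^-)-f(\delta_i^+)+\mathbf 1[i=s_0]$$

are nonnegative, and they sum to $1$. The flow $f$ carries $e_i$ from $s_0$ to each node $i$. The nonnegative flows $F^s-f$ and $F^t-f$ carry these amounts on to $s$ and $t$, respectively. By (6b), the sum of the three flows is at most $g$. Path decomposition gives

$$\sum_{l=1}^3g(\delta_{b_l}^-)\ge\sum_{i}e_i\big(\operatorname{dist}(s_0,i)+\operatorname{dist}(i,s)+\operatorname{dist}(i,t)\big).$$

For each $i$, the three shortest paths together lead from $s_0$ through $a_1$ to both $a_2$ and $a_3$. No single $b_l$ is linked to all of $a_1,a_2,a_3$, so the paths enter at least two of $b_1,b_2,b_3$. The right-hand side is therefore at least $2$, and $z_{\rm LP}(\mathcal F_3)\ge4(h-1)k$.

Choose $h$ large and apply Lemma 3. The last statement follows together with Props. 1 and 2. □

## 6 Integrality Gaps

### 6.1 Constructing a tree

Let $d$ denote shortest path distance with respect to $p$, extended to node sets by taking minima. Fix $D'\subseteq D$ with $k'=|D'|\ge2$, and fix $s\in D'$. We say that $\pi\in\mathbb R_+^A$ *serves $D'$ from $s$* if, for each $t\in D'\setminus\{s\}$, some unit $s$–$t$ flow $x$ satisfies $x[i,j]\le\pi[i,j]$ on all arcs. The *range* of node $i$ at power $\rho$ is $B(i,\rho)=\{i\}\cup\{l:p_{il}\le\rho\}$.

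**Lemma 6** *Let $\pi$ serve $D'$ from $s$, and let $L=\sum p_{ij}\pi_{ij}$. Then $d(s,t)\le L$ for all $t\in D'$. Moreover, if $R\subseteq V\setminus\{s\}$ meets $D'$, then*

$$\sum\{\pi_{ij}: i\notin R,\ B(i,p_{ij})\cap R\ne\emptyset\}\ge1.\tag{12}$$

*Proof* Let $x$ be the flow to $t$. For every $\theta\geq 0$, the total of $x$ on arcs of cost above $\theta$ is at most the total of $\pi$ on these arcs. Integration over $\theta$ gives $d(s,t)\le\sum p_{ij}x_{ij}\le L$.

Now take $t\in R\cap D'$. For $i\notin R$, let $(i,j)$ be the cheapest arc from $i$ into $R$. The flow from $i$ into $R$ is at most $x[i,j]\le\pi[i,j]$, which is the contribution of $i$ to (12). At least one unit of flow enters $R$. □

Given a partition of $D'$ into classes, a *spider* is specified by a node $i$, a power $\rho\in\{0\}\cup\{p_{ij}:j\ne i\}$, and $r\ge2$ classes $C_1,\dots,C_r$. It consists of a shortest path from each $C_l$ to $B(i,\rho)$, and a *star* of edges joining the ends of these paths to $i$. Its *price* is

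$$2\rho+\sum_{l=1}^r d(C_l,B(i,\rho)),$$

and its *ratio* is the price divided by $r-1$.

**Algorithm 1** Start with singleton classes. While there are at least two classes, select a spider of minimum ratio and merge its classes. Return a spanning tree $T$ of the union of the selected spiders.

For given $i$, $\rho$ and $r$, the best spider uses the $r$ nearest classes, so the algorithm runs in polynomial time. It uses neither $s$ nor $\pi$.

**Lemma 7** *For every node $v$ of $T$, $c_v(T)$ is at most the total price of the selected spiders.*

*Proof* Assign each edge of $T$ to one path or star that contains it. The edges of a path add at most its length to the payments in $T^v$. In a star with center $i$ and power $\rho$, all arcs leaving $i$ are covered by one payment of $\rho$. At most one arc enters $i$ in $T^v$, and it adds at most another $\rho$. □

**Lemma 8** *If $\pi$ serves $D'$ from $s$ and $L=\sum p_{ij}\pi_{ij}$, then the total price is at most $(2\ln k'+5)L$.*

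*Proof* A spider available at some step was available at every earlier step, at no higher price. Hence the selected ratios are nondecreasing. Let $\nu(\mu)+1$ be the number of classes after all steps of ratio at most $\mu$. A step that merges $r$ classes costs $r-1$ times its ratio, so the total price equals $\int_0^\infty\nu(\mu)\,d\mu$.

Fix $\mu>0$ with $\nu(\mu)\ge1$. Every spider on the current partition has ratio above $\mu$. Spiders with $\rho=0$ and $r=2$ show that distinct classes are more than $\mu$ apart. In particular, $\mu<L$ by Lemma 6.

Let $\mathcal C$ consist of the $\nu(\mu)$ classes not containing $s$. For an arc $a=(i,j)$, write $d(C,a)=d(C,B(i,p_a))$. For $C\in\mathcal C$ and $\theta\in[0,\mu]$, the set $R=\{v:d(C,v)\le\min\{\theta,\mu/2\}\}$ does not contain $s$. Apply (12) to $R$, integrate over $\theta$, and sum over $C$. This gives

$$\mu\,\nu(\mu)\le\sum_{a\in A}\pi_a\sum_{C\in\mathcal C}\ell_{a,C},\tag{13}$$

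where, for $a=(i,j)$, $\ell_{a,C}$ is the measure of

$$\big\{\theta\in[0,\mu]:\ d(C,a)\le\min\{\theta,\mu/2\}<d(C,i)\big\}.$$

Put $\alpha_a=d(D',a)$ and $I_a=[2\alpha_a,\,2\alpha_a+4p_a)$. This interval does not depend on $\mu$. We claim that

$$\sum_{C\in\mathcal C}\ell_{a,C}\le2p_a+\mu\,\mathbf 1[\mu\in I_a].\tag{14}$$

Only the classes in $J=\{C\in\mathcal C:d(C,a)\le\mu/2\}$ contribute, and each contributes at most $\mu-d(C,a)$. There are three cases.

- If $\mu<2\alpha_a$, then $J$ is empty.
- If $\mu\in I_a$, then (14) is clear for $|J|\le1$. For $|J|\ge2$, the spider with center $i$, power $p_a$ and classes $J$ has price above $(|J|-1)\mu$. Rearranging gives $\sum_{C\in J}(\mu-d(C,a))<2p_a+\mu$.
- If $\mu\ge2\alpha_a+4p_a$, let $C_0$ be a class, possibly that of $s$, with $d(C_0,a)=\alpha_a$. Every $C\in J$ satisfies $d(C_0,C)\le\alpha_a+2p_a+\mu/2\le\mu$, so $J\subseteq\{C_0\}$. Since $d(C_0,i)\le\alpha_a+p_a\le\mu/2$, only values $\theta\in[\alpha_a,\alpha_a+p_a)$ contribute. The sum is thus at most $p_a$.

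This proves (14). Together with (13), it yields

$$\nu(\mu)\le\frac{2L}{\mu}+\sum_a\pi_a\mathbf 1[\mu\in I_a].$$

The integral of the last sum over all $\mu$ is $4L$. Since $\nu\le k'$, and $\nu(\mu)=0$ for $\mu\ge L$, we conclude that

$$\int_0^\infty\nu(\mu)\,d\mu\le k'\cdot\frac{2L}{k'}+\int_{2L/k'}^{L}\frac{2L}{\mu}\,d\mu+4L=\Big(2\ln\frac{k'}2+6\Big)L\le(2\ln k'+5)L.\qquad\square$$

### 6.2 The gaps of $\mathcal X_3$ and $\mathcal F_3^+$

The next lemma converts a set cover instance into an SMT instance with about twice the gap. Fractionally, one transmission covers a pair of indices. A tree needs one transmission for each index.

**Lemma 9** *Let $m,q\ge2$ be integers and $n=mq$. For $t\in D_0$, let $I_t$ be $q$-element subsets of $\{1,\dots,n\}$ such that no $q$-element set meets all of them. Then there is a test instance with $z^*\ge kq$ and $z_{\rm LP}(\mathcal F_3^+)\le k(m/2+5)$.*

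*Proof* Introduce padded non-destinations $a_l$ for $1\le l\le n$, and $b_e$ for each two-element set $e\subseteq\{1,\dots,n\}$. Join $a_l$ to $s_0$ by a zero edge, and to each $b_e$ with $l\in e$ by a unit edge. Link $b_e$ to $t\in D_0$ whenever $|e\cap I_t|=1$.

*The integer optimum.* Let $T$ have finite cost, and let $s\in D$. Call $b_e$ *active* if it has a port as a child in $T^s$. Let $J$ be the union of the sets $e$ for which $b_e$ is active. The parent of each $t\in D_0\setminus\{s\}$ is a port, and the parent of that port is an active $b_e$ linked to $t$. Hence $J$ meets all sets $I_t$ except possibly $I_s$. One more index makes it meet all of them, so $|J|\ge q$.

An active node $b_e$ pays $1$. So does its parent, which is either one of its ports or a node $a_l$ with $l\in e$. In the first case, charge one index of $e$ to $b_e$ and the other to the port. In the second case, charge $l$ to $a_l$ and the other index to $b_e$. No node is charged with two different indices, so $c_s(T)\ge|J|\ge q$. Thus $z^*\ge kq$.

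*The relaxation.* Put $\beta=1/(q(n-q))$. For each $l\notin I_t$ and $l'\in I_t$, let $F^t$ send $\beta$ along the path from $s_0$ through $a_l$, $b_{\{l,l'\}}$ and the port to $t$. Let $g=\max_tF^t$. The positive entries of $g$ equal $q\beta$ on arcs leaving $s_0$ and $\beta$ elsewhere, so (4c) holds. Constraints (4a), (4b) and (4d) hold by construction.

At $a_l$ and at the ports, (5a) follows from conservation of a single flow $F^t$. If both arcs from nodes $a_l$ into $b_e$ are used, they are used by different flows, and these leave $b_e$ through different ports. So (5a) also holds at $b_e$, and the routing is plain.

Let $f^{st}=\min\{F^s,F^t\}$. Its outflow is at most $1$ at $s_0$, and is zero at all other nodes except the $a_l$. If its outflow at $a_l$ is positive, then $l\notin I_s\cup I_t$. Its inflow at $a_l$ is then $q\beta$, and its outflow is at most $q\beta$. Hence (6a) holds.

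Apply Lemma 4 with all pairs in $Q$. Since $X^s\le g+\bar F^s$ and $x^{st}\le F^t+\bar F^s$, we have

$$\lambda_i^s\le\kappa_i+\sum_{j:\,p_{ij}=1}\bar F^s_{ij},$$

where $\kappa_i$ is $q\beta$ at the nodes $a_l$, $\beta$ at the nodes $b_e$, and $0$ elsewhere. Every path of $F^s$ has two unit arcs. Therefore,

$$L_s\le nq\beta+\frac{n^2\beta}{2}+2=\frac{m(m+2)}{2(m-1)}+2\le\frac m2+5.$$

By Lemma 5, the solution is feasible in $\mathrm{LP}(\mathcal F_3^+)$. □

**Proposition 4** *In every instance, Algorithm 1 with $D'=D$ returns a tree $T$ such that*

$$z_{\rm LP}(\mathcal X_3)\le z_{\rm LP}(\mathcal F_3^+)\le z^*\le c(T)\le(2\ln k+5)\,z_{\rm LP}(\mathcal X_3).$$

*For all sufficiently large $k$, the integrality gaps of $\mathrm{LP}(\mathcal X_3)$ and $\mathrm{LP}(\mathcal F_3^+)$ over instances with $k$ destinations are at least $2\ln k-6\ln\ln k-25$. Both gaps are therefore $(2+o(1))\ln k$.*

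*Proof* The first inequality is Prop. 1, and the second follows from validity of $\mathcal F_3^+$. In a solution to $\mathrm{LP}(\mathcal X_3)$, each $\pi^s$ serves $D$ from $s$. Lemmas 7 and 8 give $c_s(T)\le(2\ln k+5)L_s$, and we sum over $s$.

For the lower bound, let

$$m=\lceil\ln k\rceil,\qquad q=\lfloor(m-2)(\ln k-3\ln\ln k)\rfloor,\qquad n=mq.$$

Draw the $k-1$ sets $I_t$ independently and uniformly among the $q$-element subsets of $\{1,\dots,n\}$. A fixed $q$-element set misses $I_t$ with probability

$$\prod_{j=0}^{q-1}\Big(1-\frac q{n-j}\Big)\ge\Big(1-\frac1{m-1}\Big)^q\ge \exp\Big(-\frac{q}{m-2}\Big)\ge\frac{(\ln k)^3}{k}.$$

There are at most $(3m)^q$ such sets. The probability that one of them meets every $I_t$ is thus at most

$$\exp\big(q\ln(3m)-(1-1/k)(\ln k)^3\big).$$

As $q\le(\ln k)^2$, this is below $1$ for large $k$, and Lemma 9 applies to some outcome. By Lemma 3, the gap of $\mathrm{LP}(\mathcal F_3^+)$ is at least

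$$\frac{2q}{m+10}\ge2\Big(1-\frac{12}{m+10}\Big)(\ln k-3\ln\ln k)-1\ge2\ln k-6\ln\ln k-25.$$

By Prop. 1, the gap of $\mathrm{LP}(\mathcal X_3)$ is no smaller. □

### 6.3 The gaps of the remaining models

**Proposition 5** *For $k\ge11$, the integrality gap of $\mathrm{LP}(\mathcal F_3)$ over instances with $k$ destinations is exactly $k$.*

*Proof* Proposition 2 gives the lower bound. For the upper bound, consider a solution to $\mathrm{LP}(\mathcal F_3)$. By (6d), $\pi^{s_0}$ serves $D$ from $s_0$. By (6c), with the flows (10), $\pi^s$ serves $D_0$ from each $s\in D_0$.

Let $T'$ be the tree returned by Algorithm 1 for $D'=D_0$. Since $2\ln(k-1)+5\le k-1$ for $k\ge11$, Lemmas 7 and 8 show that every node $v$ of $T'$ satisfies

$$c_v(T')\le(k-1)\min_{s\in D_0}L_s\le\sum_{s\in D_0}L_s.$$

Attach $s_0$ to $T'$ by a shortest path, which has length at most $L_{s_0}$ by Lemma 6. In the resulting tree, each of the $k$ sources has cost at most $\sum_{s\in D}L_s$. □

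**Proposition 6** *Over instances with $N\ge6$ nodes, the integrality gaps of $\mathrm{LP}(\mathcal F_1)$ and $\mathrm{LP}(\mathcal F_2)$ lie between $\lfloor N/2\rfloor-1$ and $2(N-1)$. The lower bound holds for Euclidean instances with two destinations.*

*Proof* Use the instance and routing of Prop. 2 with $k=2$ and $n=\lfloor N/2\rfloor-1$. If $N$ is odd, add an unused non-destination to one cluster. Lemma 4 with $Q=\emptyset$ gives a solution to $\mathrm{LP}(\mathcal F_2)$ with $L_s=1/n$ for both sources, whereas $z^*=2$. Lemma 3 gives the lower bound.

For the upper bound, consider a solution to $\mathrm{LP}(\mathcal F_1)$. The vector $y=g+\bar g$ has total at least $1$ on every cut separating two destinations. For any nonnegative $y$ with this property, some tree $T$ containing $D$ has edge cost at most $2\sum_{e\in E}p_ey_e$ (Goemans and Williamson 1995). For each $s$, (4e) gives

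$$\sum_{e\in E}p_ey_e=\sum_{(i,j)\in A}p_{ij}(g_{ij}-\varphi^s_{ij})\le\sum_{(i,j)\in A}\sum_{l\in W_{ij}}p_{il}\pi^s_{il}\le(N-1)L_s.$$

Since $c_s(T)$ is at most the edge cost of $T$, we obtain $c(T)\le2(N-1)\sum_sL_s$. □

**Proposition 7** *The integrality gaps of $\mathrm{LP}(\mathcal X_1)$ and $\mathrm{LP}(\mathcal X_2)$ are unbounded over Euclidean instances with ten nodes and four destinations.*

*Proof* Take a two-cluster test instance with two destinations and three non-destinations in each cluster. Then $z^*=4$. Let $y=1/3$ on all edges inside a cluster, except the edge between its two destinations. Let $y=0$ on all other edges.

To obtain $X^s$, orient both triangles of non-destinations cyclically. Orient the edges at $s$ away from $s$, and the edges at every other destination toward that destination. A non-destination in the cluster of $s$ then has inflow and outflow $2/3$. One in the other cluster has inflow $1/3$ and outflow $1$. Thus (1a)–(1d) and (2a) hold.

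At each node $i$, let $\pi^s$ be positive only on the last zero arc that leaves $i$ and does not enter $s$. Give this arc the value $X^s(\delta_i^-)$ if $i\in S$, and $1$ if $i\in D$. Then (1e), (2b) and (2c) hold, and the objective value is $0$. The claim follows from Lemma 3. □

*Remark 3* On ten nodes, Prop. 6 gives $z_{\rm LP}(\mathcal F_1)\ge z^*/18$. The weakest flow relaxation can therefore exceed $\mathrm{LP}(\mathcal X_2)$ by an unbounded factor. In particular, the two inequalities proved by Ivanova and Haugland (2019) admit no converse with a factor depending only on the size of the network.

## 7 Conclusion and Future Work

The conjectured relation between $\mathrm{LP}(\mathcal F_3)$ and $\mathrm{LP}(\mathcal X_3)$ fails because $\mathcal F_3$ does not charge adequately for paths that end at the root. With inequalities (7), the relation holds and is strict. The same inequalities reduce the integrality gap from $k$ to $(2+o(1))\ln k$. The joint flows improve on $\mathcal X_3$ in some instances, but leave the leading term of the gap unchanged.

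The worst-case ratio between $z_{\rm LP}(\mathcal F_3^+)$ and $z_{\rm LP}(\mathcal X_3)$ is at least $4/3$, and we do not know whether it is bounded by a constant. The second-order term in Prop. 4 also remains open. Finally, our logarithmic lower bound uses general symmetric costs, so it does not determine the gaps of these two relaxations on Euclidean instances.
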